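# Nonmyopic ε-Bayes-Optimal Active Learning of Gaussian Processes in Time Polynomial in the Sampling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang, Low, Jaillet, and Kankanhalli (2014) showed that Bayes-optimal active learning of a Gaussian process with unknown parameters can be approximated to any additive loss ε, at a cost exponential in the sampling budget $N$. This paper obtains the same guarantee with a planning depth governed by the effective dimension of the process instead of by $N$. For squared exponential covariances on a bounded region and a fixed set of candidate parameters, we then obtain an ε-Bayes-optimal policy in time $f(\epsilon)|\mathcal X|^{O(1)}$, where $\mathcal X$ is the set of locations. This holds for every $N\le|\mathcal X|$, provided that the covariances are isotropic or the locations fill the region.

## 1. Introduction

Environmental sensing requires a spatial phenomenon to be mapped from a limited number of measurements. When the phenomenon is modeled as a *Gaussian process* (GP) with unknown parameters, a measurement both reveals the field and helps to identify the parameters. The Bayes-optimal sequential policy balances these two uses.

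Hoang et al. (2014, Theorem 2) proved that sparse sampling (Kearns et al., 2002) comes within an additive ε of this policy. Their search tree has $(S|\mathcal X|)^N$ nodes, where $S$ is the number of simulated observations per location. This raises a natural question:

*Must the cost of ε-Bayes-optimal active learning grow exponentially with the budget?*

Existing methods leave it open. (a) Later ε-optimal GP planners remain exponential in the horizon (Ling et al., 2016; Kharkovskii et al., 2020). (b) Multilevel methods bring the exponent of $1/\epsilon$ close to two, but hold the horizon or discount factor constant (Syed & Wang, 2023; Sun et al., 2026; Belomestny, 2026). (c) Polynomial-time methods either lose a constant factor (Krause & Guestrin, 2007) or select a nonadaptive design for a known model (Madan et al., 2019; Lau & Zhou, 2020; Li & Xie, 2020). (d) Batched Bayesian planning takes the batches as given (Che & Namkoong, 2023). The approximation scheme of Fu et al. (2018), whose use of a few adaptive blocks we share, needs a state space of constant size.

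This paper shows that every sequential policy can be simulated, within the same budget, by a few rounds chosen from a small menu (Sections 3.2 and 3.3). The main obstacle is that locations cannot be observed twice, so the planner must account for which ones it has used. For squared exponential covariances, we then show that a pilot sample either identifies the parameters or certifies a very small effective dimension. This gives what is, to our knowledge, the first polynomial-time approximation scheme for the problem (Section 3.4).

## 2. Modeling Spatial Phenomena with Gaussian Processes

Let $\mathcal X$ be a finite set of unobserved locations. Let the parameter $\lambda$ have a known distribution on a finite set $\Lambda$. Given $\lambda$, the measurement at $x$ is
$$Z_x=F_x+\sigma_\lambda\xi_x,$$
where $F$ is Gaussian with known mean and covariance $K_\lambda$, $\sigma_\lambda>0$, and the $\xi_x$ are independent standard normals. Prior observations are absorbed by conditioning on them. Write $b_{\mathcal D}$ for the belief over $\lambda$ after observing $\mathcal D\subseteq\mathcal X$, and set $\sigma_n=\min_\lambda\sigma_\lambda$ and $\sigma_o^2=\max_{x,\lambda}\operatorname{Var}(Z_x\mid\lambda)$.

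In the *squared exponential model*, locations have coordinates in $[-1,1]^P$. Before any observations, $F$ is centered with covariance
$$(\sigma_s^\lambda)^2\exp\Big(-\tfrac12\sum_{i=1}^P(x_i-x_i')^2/(\ell_i^\lambda)^2\Big).$$
All entries of $\lambda=(\sigma_\lambda,\sigma_s^\lambda,\ell^\lambda)$ are positive and may be unknown. This model is assumed only in Section 3.4.

Running times count operations on real numbers over the entire execution of a policy. Elementary functions and uniform or Gaussian draws have unit cost.

## 3. Nonmyopic ε-Bayes-Optimal Active Learning with Few Rounds

### 3.1. Problem Formulation

A possibly randomized policy $\pi$ sequentially selects $N$ distinct locations $x_1,\dots,x_N$. Its value is the expected joint entropy used by Hoang et al. (2014):
$$V(\pi)=\mathbb E\sum_{n=1}^N\mathbb H[Z_{x_n}\mid z_{x_1},\dots,z_{x_{n-1}}].$$
It is *ε-Bayes-optimal* if $V(\pi)\ge\sup_{\pi'}V(\pi')-\epsilon$. Throughout, $0<\epsilon\le1/2$.

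For a policy with any number of observations, let $\mathcal D$ be its final set of locations and $Y$ its transcript of locations and measurements. Define
$$G_\lambda(\mathcal D)=\tfrac12\log\det\big(I+\sigma_\lambda^{-2}K_\lambda[\mathcal D]\big),\qquad J(\pi)=\mathbb E\,G_\lambda(\mathcal D)-\mathbb H[\lambda\mid Y],$$
where $K_\lambda[\mathcal D]$ is the principal submatrix. The following form of the chain rule (cf. Krause & Guestrin, 2007) lets us work with $J$.

**Lemma 1.** *On policies with $N$ observations, $V-J$ is constant. Additional observations never decrease $J$. Moreover, $J$ is the expectation of the terminal payoff $\sum_\lambda b_{\mathcal D}(\lambda)G_\lambda(\mathcal D)-\mathbb H[b_{\mathcal D}]$.*

Since this payoff is bounded, ordinary sparse sampling applies.

**Lemma 2.** *Consider a decision problem with $T$ stages, at most $k$ actions per state, and a terminal payoff in an interval of length $\Gamma$. Sparse sampling with $S=\lceil2T^4\Gamma^2\epsilon^{-2}\log(2k)\rceil$ samples per action loses at most ε in expectation and simulates $O(T^2(kS)^T)$ transitions.*

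Appendices A.1 and A.2 contain the proofs.

*Remark.* Taking $T=N$, $k=|\mathcal X|$, and $\Gamma=N\log(\sigma_o/\sigma_n)+\log|\Lambda|$ recovers the guarantee of Hoang et al., without the factor $\kappa^{4N}$ in their $S$. Our task is to reduce the depth $T$.

### 3.2. Menu Policy

Let $\|v\|_{(N)}^2$ be the sum of the $N$ largest values of $v_x^2$. For an integer $d\ge1$ and a sufficiently small absolute constant $c_0$, put
$$\delta=c_0\big(\epsilon/(d+\log|\Lambda|)\big)^2 .$$

**Definition 1 (Accurate Subspace).** *A subspace $\mathcal W\subseteq\mathbb R^{\mathcal X}$ is $(d,\epsilon)$-accurate if $\dim\mathcal W\le d$ and, for every $\lambda$,*
$$\mathbb E\Big[\min_{h\in\mathcal W}\|F-h\|_{(N)}^2\,\Big|\,\lambda\Big]\le\delta^8\sigma_\lambda^2 .$$

For example, the top $d$ eigenvectors of $\sum_\lambda\sigma_\lambda^{-2}\mathbb E[FF^\top\mid\lambda]$ span such a subspace if the remaining eigenvalues sum to at most $\delta^8$.

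Suppose that such a subspace is given and that $N\ge\delta^{-27}$. Enlarge it, if necessary, to dimension $d$, and write its elements as $x\mapsto\phi_x^\top w$ with $\phi_x,w\in\mathbb R^d$. Set
$$m=\lceil\delta^3N\rceil,\qquad a=4d/m,\qquad T=\lceil\delta^{-8}\rceil,\qquad B=\lceil N/T\rceil,$$
$$\Gamma=\tfrac d2\log(1+4N/m)+\log|\Lambda|,\qquad\omega=\delta\big(\Gamma+\log(6/\delta)\big).$$
Since $\omega\le\epsilon\sqrt{c_0\delta}\,\log(30\delta^{-4})$, a small $c_0$ ensures
$$d\le\delta^{-1/2},\qquad Na\le\delta^{-4},\qquad B\le2\delta^8N\le m,\qquad\delta\le\omega\le\epsilon/20.\tag{1}$$
Write $A_{\mathcal S}=\sum_{x\in\mathcal S}\phi_x\phi_x^\top$. The policy has three components.

**Pilot.** It first observes a set $\mathcal E$ of $m$ locations for which, after a change of basis,
$$A_{\mathcal E}=I,\qquad\|\phi_x\|^2\le a\quad(x\notin\mathcal E).\tag{2}$$

**Surrogate.** It plans in the model where $F_x$ is replaced by $\widetilde F_x=\phi_x^\top w$, with $w=\sum_{x\in\mathcal E}F_x\phi_x$. Tildes denote quantities in this model.

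**Rounds.** In each of $T$ rounds, it selects a function $p:\mathcal X\setminus\mathcal E\to[0,1]$ from a fixed menu $\mathcal M$. Every location not yet drawn joins that round's batch independently with probability $p(x)$. The batch is observed, after truncation if it would exceed the budget $N$.

Any policy consisting of this pilot and these rounds is a *menu policy*. Our policy $\pi^{\mathcal M}$ selects the functions by sparse sampling in the surrogate, with tolerance $\delta$. It spends any remaining budget arbitrarily.

### 3.3. Theoretical Analysis

Call a policy *piloted* if it observes $\mathcal E$ and then at most $N$ further locations. We begin by justifying the surrogate (Appendix A.3).

**Lemma 3.** *A set satisfying (2) can be found in polynomial time. Every piloted policy satisfies $|J(\pi)-\widetilde J(\pi)|\le2\omega$.*

Next, we recover the cost of the pilot by simulating a small fraction of the observations (Appendix A.4). This is in the spirit of sample amplification (Axelrod et al., 2020).

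**Lemma 4.** *For every piloted $\pi$, there is a deterministic piloted $\pi_1$ with at most $N-2m$ observations after the pilot and $\widetilde J(\pi_1)\ge\widetilde J(\pi)-4\omega$.*

The central step constructs one menu that can track every sequence of disjoint batches. Let $\psi_x=(1,\phi_x\phi_x^\top/a)\in\mathbb R^{1+d^2}$, with the Euclidean norm, and let $\psi(\mathcal S)=\sum_{x\in\mathcal S}\psi_x$.

**Lemma 5.** *A menu of size $\exp(\delta^{-O(1)})$ with the following property can be computed in time $\exp(\delta^{-O(1)})|\mathcal X|^{O(1)}$. Let $\mathcal S_1,\dots,\mathcal S_T\subseteq\mathcal X\setminus\mathcal E$ be any random disjoint sets of total size at most $N$. There are menu entries $p_t$, each depending only on $\mathcal S_1,\dots,\mathcal S_t$, whose untruncated batches $\mathcal S_t'$, drawn with independent coins, satisfy*
$$\mathbb E\sum_{t=1}^T\|\psi(\mathcal S_t)-\psi(\mathcal S'_t)\|\le\delta B .$$

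*Remark.* The proof (Appendix A.5) uses duality to give each location its own stopping problem, with the soft Bellman recursion of Ziebart et al. (2010). The Rademacher complexity of the resulting value functions grows only linearly in $T$. Hence a small menu suffices, however complicated the process being tracked.

Tracking allows the policy to answer the requests of $\pi_1$ from a reservoir of measurements, which each batch replenishes. Appendix A.6 does this with the orthogonal transformations used to compare linear normal experiments (Hansen & Torgersen, 1974).

**Lemma 6.** *For $\pi_1$ as in Lemma 4, some menu policy $\pi_2$ satisfies $\widetilde J(\pi_2)\ge\widetilde J(\pi_1)-3\omega$.*

These steps yield the first main result (Appendix A.7).

**Theorem 1.** *Let the covariances be arbitrary, and let a $(d,\epsilon)$-accurate subspace be given. If $N\ge\delta^{-27}$, then $\pi^{\mathcal M}$ is ε-Bayes-optimal and runs in time*
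$$\exp\Big(\big((d+\log|\Lambda|)/\epsilon\big)^{O(1)}\Big)\,(|\mathcal X||\Lambda|)^{O(1)},$$
*where the implied constants are absolute.*

*Remark.* Lemma 2 handles smaller budgets. Thus the planning depth never needs to exceed $\min\{N,\delta^{-27}\}$.

### 3.4. Polynomial-Time Algorithm for Squared Exponential Covariances

In the squared exponential model, constants $c,C>0$ may depend on $P$, $\Lambda$, and the prior observations, but not on $\mathcal X$, $N$, or ε. Let $\mathcal W_k$ consist of the polynomials of degree less than $k$ in each coordinate, restricted to $\mathcal X$. A *unit polynomial* is a real univariate polynomial whose coefficient vector has Euclidean norm one.

If each coordinate has a unit polynomial that is small on the locations, then the effective dimension is small.

**Lemma 7.** *Let $q_1,\dots,q_P$ be unit polynomials of degree at most $s$, and let $k\ge\max\{s,1\}$. Then*
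$$\mathbb E\Big[\min_{h\in\mathcal W_{s+k}}\|F-h\|_{(N)}^2\,\Big|\,\lambda\Big]\le C\,9^{s-k}\max_i\big\|(q_i(x_i))_{x\in\mathcal X}\big\|_{(N)}^2 .$$

If some coordinate has none, then the parameters can be identified. Call $\lambda,\lambda'$ *comparable* if their length-scale vectors are equal or one is strictly smaller in every coordinate.

**Lemma 8.** *Let $\mathcal A$ be a set of at least $2s$ locations in $[-1,1]^P$. Suppose that, for some $i$, every unit polynomial $q$ of degree at most $s$ satisfies $\sum_{x\in\mathcal A}q(x_i)^2\ge e^{s^2}$. For distinct comparable $\lambda,\lambda'$, the densities of $Z_{\mathcal A}$ before any observations satisfy $\int\sqrt{p_\lambda p_{\lambda'}}\le C\exp(-cs^{1/P})$.*

After identification, local search is sufficient.

**Lemma 9.** *In the setting of Theorem 1, suppose that a polynomial-time estimator identifies $\lambda$ with probability at least $1-\delta$ from $\mathcal E$ and at most $m$ other fixed locations. Then there is a polynomial-time ε-Bayes-optimal policy.*

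Appendices A.8–A.10 prove these lemmas. Together they give the second main result (Appendix A.11).

**Theorem 2.** *Fix $P$, $\Lambda$, and the prior observations in the squared exponential model. Suppose that one of the following holds:*

*(a) all pairs in $\Lambda$ are comparable; or*

*(b) for a fixed $\rho\in(0,1]$, every point of $[-1,1]^P$ is within sup-distance $2N^{-\rho}$ of a location.*

*Then, for every budget $N\le|\mathcal X|$, an ε-Bayes-optimal policy can be executed in time $f(\epsilon)|\mathcal X|^{O(1)}$. The exponent of $|\mathcal X|$ is absolute, and $f$ depends on neither $N$ nor $\mathcal X$. In case (a), one can take $f(\epsilon)=\exp(\epsilon^{-C})$.*

*Remark.* Case (a) includes all isotropic models, with arbitrary locations and unknown noise variance, signal variance, and length-scale. Case (b) includes regular grids, with $\rho=1/P$ and arbitrary $\Lambda$.

## 4. Discussion

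Some structural assumption is necessary, as the reduction of Ko et al. (1995) shows. Take a single parameter, $\sigma_\lambda=1$, and $K_\lambda=I+A/3$, where $A$ is the adjacency matrix of a graph of maximum degree three. Then $G_\lambda=\frac N2\log2$ on independent sets of size $N$. By Fischer's inequality, it is smaller by at least $\frac12\log\frac{36}{35}$ on all other sets of that size. A polynomial-time policy for arbitrary covariances and $\epsilon=10^{-3}$ would therefore imply $\mathrm{NP}=\mathrm{RP}$.

Our improvement concerns the dependence on $N$. It does not improve the multilevel rates for fixed $N$ as $\epsilon\to0$. The constants are large, and we make no claim of practical speed. When neither condition of Theorem 2 holds, its proof gives only the bound $\exp((\log(2N)/\epsilon)^{C})|\mathcal X|^{O(1)}$.

## 5. Conclusion

The additive guarantee of Hoang et al. (2014) does not require a search tree as deep as the budget. The effective dimension bounds the depth for general covariances, and polynomial time is attainable for isotropic or gridded squared exponential models. Whether their running time can also be polynomial in $1/\epsilon$ remains open.

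## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. Sample amplification: Increasing dataset size even when learning is impossible. In *Proc. ICML*, 2020.

Belomestny, D. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

Che, E. and Namkoong, H. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

Fedorov, V. V. *Theory of Optimal Experiments*. Academic Press, 1972.

Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. In *Proc. ICALP*, 2018.

Hansen, O. H. and Torgersen, E. N. Comparison of linear normal experiments. *Ann. Statist.*, 1974.

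Hoang, T. N., Low, K. H., Jaillet, P., and Kankanhalli, M. Nonmyopic ε-Bayes-optimal active learning of Gaussian processes. In *Proc. ICML*, 2014.

Horn, A. On the singular values of a product of completely continuous operators. *PNAS*, 1950.

Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

Kharkovskii, D., Ling, C. K., and Low, B. K. H. Nonmyopic Gaussian process optimization with macro-actions. In *Proc. AISTATS*, 2020.

Ko, C.-W., Lee, J., and Queyranne, M. An exact algorithm for maximum entropy sampling. *Operations Research*, 1995.

Krause, A. and Guestrin, C. Nonmyopic active learning of Gaussian processes: An exploration-exploitation approach. In *Proc. ICML*, 2007.

Lau, L. C. and Zhou, H. A local search framework for experimental design. arXiv:2010.15805, 2020.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

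Li, Y. and Xie, W. Best principal submatrix selection for the maximum entropy sampling problem. arXiv:2001.08537, 2020.

Ling, C. K., Low, K. H., and Jaillet, P. Gaussian process planning with Lipschitz continuous reward functions. In *Proc. AAAI*, 2016.

Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. In *Proc. COLT*, 2019.

Mirsky, L. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.

Sun, Y., Wang, G., and Blanchet, J. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

Syed, Y. and Wang, G. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.

Ziebart, B. D., Bagnell, J. A., and Dey, A. K. Modeling interaction via the principle of maximum causal entropy. In *Proc. ICML*, 2010.

## A. Proofs of Main Results

Auxiliary Lemmas 10–12 appear in Appendix B. We abbreviate total variation distance by TV. In the surrogate, write $\theta=(\lambda,w)$.

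### A.1. Proof of Lemma 1

With $\sigma_{xx|\mathcal D,\lambda}$ denoting the predictive variance,
$$\mathbb H[Z_x\mid z_{\mathcal D}]=\tfrac12\sum_\lambda b_{\mathcal D}(\lambda)\log(2\pi e\,\sigma_{xx|\mathcal D,\lambda})+\mathbb I[\lambda;Z_x\mid z_{\mathcal D}].$$
Along each run, the variances multiply to $\det(K_\lambda[\mathcal D]+\sigma_\lambda^2I)$. Summing and taking expectations gives
$$V(\pi)=J(\pi)+\mathbb H[\lambda]+\tfrac N2\mathbb E\log(2\pi e\sigma_\lambda^2).$$
Each predictive variance is at least $\sigma_\lambda^2$, and conditioning reduces entropy, so $G_\lambda$ and $J$ are monotone. Finally, the posterior given the transcript and the policy's random seed is $b_{\mathcal D}$, which gives the payoff formula. □

The last observation has two further consequences. First, $J$ is an average over seeds. Second, $\mathbb H[\lambda\mid Y]\le\mathbb H[\lambda\mid Y']$ whenever the policy can compute $Y'$.

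### A.2. Proof of Lemma 2

The estimate $\widehat Q(x)$ of the optimal action value $Q(x)$ averages the recursive estimates $\max\widehat Q$ at $S$ independent successors. Terminal payoffs are exact. At each stage, the policy draws a fresh tree and maximizes $\widehat Q$.

Put $\gamma=\Gamma\sqrt{\log(2k)/(2S)}$. Hoeffding's lemma gives $\mathbb E\max_x|\widehat Q(x)-\mathbb E\widehat Q(x)|\le\gamma$. By induction, $\mathbb E\max_x|\widehat Q(x)-Q(x)|\le j\gamma$ when $j$ stages remain, since the bias is at most $(j-1)\gamma$. The chosen action thus loses at most $2j\gamma$ in expectation. These losses sum to at most $2T^2\gamma\le\epsilon$. □

### A.3. Proof of Lemma 3

The leverages $\phi_x^\top A_{\mathcal S}^{-1}\phi_x$ over a spanning set $\mathcal S$ sum to $d$. Starting from $\mathcal X$, repeatedly delete a location of least leverage until $m$ remain. Deletion from a set of size $k$ multiplies the determinant by at least $1-d/k$. The resulting determinant is therefore at least $|\mathcal X|^{-d}\det A_{\mathcal X}$.

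Now apply the exchange method (Fedorov, 1972). Whenever an outside location has leverage above $4d/m$, exchange it for an inside location of least leverage. This multiplies the determinant by at least $(1-d/m)(1+4d/m)\ge1+2d/m$. The determinant never exceeds $\det A_{\mathcal X}$, so there are $O(m\log|\mathcal X|)$ exchanges. Normalizing $A_{\mathcal E}$ gives (2), and consequently
$$\|h\|_{(N)}^2\le(1+Na)\sum_{x\in\mathcal E}h_x^2\qquad(h\in\mathcal W).\tag{3}$$

The map $F\mapsto\widetilde F$ is least-squares fitting on $\mathcal E$. It fixes $\mathcal W$ and, by (3), has norm at most $\sqrt{1+Na}$ for $\|\cdot\|_{(N)}$. Hence
$$\mathbb E\big[\|F-\widetilde F\|_{(N)}^2\mid\lambda\big]\le4(1+Na)\delta^8\sigma_\lambda^2\le8\delta^4\sigma_\lambda^2.$$
Apply Lemma 11 with $k=2N$ and $\tau=16\delta^4$. The two laws of $(\lambda,Y)$ are within TV $\delta$, and
$$|G_\lambda(\mathcal D)-\widetilde G_\lambda(\mathcal D)|\le\delta\qquad(|\mathcal D|\le2N).\tag{4}$$
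By Lemma 12, $\widetilde G_\lambda(\mathcal D)=\widetilde G_\lambda(\mathcal E)+g_\lambda(A_{\mathcal D\setminus\mathcal E})$. The first term has the same expectation in both models. Lemma 10, applied to the second, gives $|J-\widetilde J|\le\delta+\omega$. □

### A.4. Proof of Lemma 4

Work in the surrogate. By fixing its seed, assume that $\pi$ is deterministic. Put $\eta=4m/N\le8\delta^3$, and toss $N$ independent coins with success probability $\eta$.

After the pilot, answer the $j$th request of $\pi$ as follows. If coin $j$ succeeds, draw from the predictive distribution $\bar p$ given the pilot and all earlier answers, treating them as real. Otherwise, measure the location. Let $Y'$ be the transcript seen by $\pi$.

Given $\theta$ and the earlier transcript, the next answer has law $(1-\eta)p_\theta+\eta\bar p$, where $p_\theta$ is the law of a real measurement. By convexity,
$$\mathrm{KL}\big(p_\theta\,\|\,(1-\eta)p_\theta+\eta\bar p\big)\le\eta\,\mathrm{KL}(p_\theta\|\bar p).$$
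The chain rule bounds the divergence of the law of $(\theta,Y)$ from that of $(\theta,Y')$ by $\eta\,\mathbb I[\theta;Y\mid Z_{\mathcal E}]$. The information about $\lambda$ is at most $\log|\Lambda|$. The information about $w$ given $\lambda$ is $\mathbb E g_\lambda(A_{\mathcal D\setminus\mathcal E})$, by the variance product in Appendix A.1. The divergence is therefore at most $\eta\Gamma\le\delta^2$, and Pinsker's inequality bounds the TV by $\delta$.

Let $A$ and $A'$ be the matrices of the requested and measured locations after the pilot. Then $A'-(1-\eta)A$ is a sum of at most $N$ martingale differences, each of Frobenius norm at most $a$. Concavity and the Lipschitz bound in Lemma 12 give
$$\mathbb Eg_\lambda(A')\ge(1-\eta)\mathbb Eg_\lambda(A)-a\sqrt{dN}\ge\mathbb Eg_\lambda(A)-2\delta .$$
The new policy can compute $Y'$, so Lemma 10 bounds its loss by $\omega+2\delta$.

By Chebyshev's inequality, at least $2m$ coins succeed except with probability $1/m\le\delta$. Stopping after $N-2m$ measurements thus costs at most another $\omega$, again by Lemma 10. Finally, fix a seed whose value is at least the average. □

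### A.5. Proof of Lemma 5

Put $\zeta=\delta/(14T)$.

**Step 1: Classes.** Round the matrix entries of $\psi_x$ toward zero to multiples of $\zeta/d$. The result $\bar\psi_x$ has first coordinate one, norm at most two, and distance at most $\zeta$ from $\psi_x$. Equal rounded vectors define $M\le(3d/\zeta)^{d^2}$ classes. Retain $N$ locations from each class, or all of them if there are fewer. Menu entries vanish on the other locations, and sums over $x$ below range over retained ones.

**Step 2: A regularized schedule.** A *schedule* consists of numbers $y_t(x)\ge0$, depending only on $\mathcal S_1,\dots,\mathcal S_t$, such that $y_{T+1}(x):=1-\sum_{t\le T}y_t(x)\ge0$. We consider only the finitely many histories of positive probability. Define
$$e_t(y)=\sum_xy_t(x)\bar\psi_x-\bar\psi(\mathcal S_t),\qquad\mathrm{Err}(y)=\mathbb E\sum_{t\le T}\|e_t(y)\|,$$
$$\mathrm{Ent}(y)=-\mathbb E\sum_x\sum_{t\le T+1}y_t(x)\log y_t(x),\qquad\mu(y)=\mathbb E\sum_x\sum_{t\le T}y_t(x).$$
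Let $\beta=(1+1/\zeta)\log(eMT)$, and consider
$$\mathcal L(y,u)=\mathrm{Ent}(y)+\mathbb E\sum_{t\le T}\langle u_t,e_t(y)\rangle,$$
where $u_t$ depends only on $\mathcal S_1,\dots,\mathcal S_t$ and $\|u_t\|\le\beta$. This continuous function is concave in $y$ and affine in $u$ on compact convex sets. Let $(y,u)$ be a saddle point. Then $y$ maximizes both $\mathrm{Ent}-\beta\,\mathrm{Err}$ and $\mathcal L(\cdot,u)$.

Spreading each $\mathcal S_t$ evenly over the retained members of the corresponding classes gives a schedule with zero error. Thus $\beta\,\mathrm{Err}(y)\le\mathrm{Ent}(y)$. For $t\le T$, use
$$-y_t\log y_t\le y_t\log(MT)+(MT)^{-1}-y_t .$$
For the last term, use $-y_{T+1}\log y_{T+1}\le1-y_{T+1}$. At most $MN$ locations are retained, so $\mathrm{Ent}(y)\le\mu(y)\log(MT)+N$. The first coordinate of $e_t$ gives $\mu(y)\le N+\mathrm{Err}(y)$. Combining these inequalities yields
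$$\mathrm{Err}(y)\le\zeta N,\qquad\mu(y)\le2N.\tag{5}$$

Write $y_t=p_t\prod_{r<t}(1-p_r)$, and let $H_2$ be the binary entropy. By the chain rule, location $x$ contributes
$$\mathbb E\sum_{t\le T}\Big(\prod_{r<t}(1-p_r(x))\Big)\Big(p_t(x)\langle u_t,\bar\psi_x\rangle+H_2(p_t(x))\Big)$$
to $\mathcal L(\cdot,u)$. The maximizer $y$ is unique by strict concavity. Since $\max_p\{pl+(1-p)v+H_2(p)\}=\log(e^l+e^v)$, backward induction identifies it as
$$p_t(x)=\frac1{1+\exp(v_t(x)-\langle u_t,\bar\psi_x\rangle)},\tag{6}$$
where $v_T=0$ and
$$v_{t-1}(x)=\mathbb E\big[\log\big(e^{\langle u_t,\bar\psi_x\rangle}+e^{v_t(x)}\big)\,\big|\,\mathcal S_1,\dots,\mathcal S_{t-1}\big].$$

**Step 3: Complexity of the value functions.** All functions in this step are defined on the $M$ classes. Let $\mathcal U$ consist of the functions $\langle u,\bar\psi\rangle$ with $\|u\|\le\beta$. Define
$$\mathcal V_0=\{0\},\qquad\mathcal V_j=\operatorname{conv}\{\log(e^l+e^v):l\in\mathcal U,\ v\in\mathcal V_{j-1}\}.$$
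These sets do not depend on the process being tracked, and $v_t\in\mathcal V_{T-t}$. For $j\le T$, their members take values in $[0,R]$, where $R=2\beta+T$.

For any $k$ classes $x_1,\dots,x_k$, put $\mathfrak R(\mathcal F)=\mathbb E\sup_{v\in\mathcal F}\sum_i\varepsilon_iv(x_i)$, with independent uniform signs $\varepsilon_i$. This quantity is unchanged by convex hulls. It is not increased by composition with a 1-Lipschitz function (the contraction principle; Ledoux & Talagrand, 1991). Also, $\mathfrak R(\mathcal U)\le2\beta\sqrt k$. The identity $\log(e^l+e^v)=l+\log(1+e^{v-l})$ therefore gives
$$\mathfrak R(\mathcal V_j)\le\mathfrak R(\mathcal V_{j-1})+2\mathfrak R(\mathcal U),\qquad\text{so}\qquad\mathfrak R(\mathcal V_j)\le4\beta T\sqrt k .$$
Shattering the $k$ classes with margin $\gamma$ would imply $\mathfrak R(\mathcal V_j)\ge\gamma k$. Hence the fat-shattering dimension at margin $\gamma$ is at most $(4\beta T/\gamma)^2$.

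We use the following theorem (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). If a class of $[0,R]$-valued functions on $M$ points has fat-shattering dimension at most $D\ge1$ at margin $\gamma/4$, where $\gamma\le R$, then it has a sup-norm $\gamma$-cover of logarithmic size $O(D\log^2(2MR/\gamma))$.

Set $\alpha=\zeta/(6T^2)$ and $\gamma=\alpha/3$. It follows that every $\alpha$-separated subset of $\mathcal V_j$ has size $\exp(\delta^{-O(1)})$.

**Step 4: Computing the menu.** A grid gives a sup-norm $\alpha$-net $\mathcal U'\subseteq\mathcal U$ of size $\exp(\delta^{-O(1)})$. Start from $\mathcal N_0=\{0\}$. Given $\mathcal N_{j-1}$, list all averages of $\lceil R^2\alpha^{-2}\log(2M)\rceil$ functions $\log(e^l+e^v)$ with $l\in\mathcal U'$ and $v\in\mathcal N_{j-1}$. Greedily select a maximal $\alpha$-separated subset $\mathcal N_j$ of this list. Since $\mathcal N_j\subseteq\mathcal V_j$, Step 3 bounds the total time by $\exp(\delta^{-O(1)})$.

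By induction, $\mathcal N_j$ is a $3j\alpha$-net of $\mathcal V_j$. Indeed, $\log(e^l+e^v)$ is 1-Lipschitz for the maximum norm, so replacing its arguments by net points costs at most $(3j-2)\alpha$. Sampling from a convex combination gives a listed average within $\alpha$, by Hoeffding's inequality and a union bound over classes (Maurey's argument). The greedy selection costs another $\alpha$.

Let $\mathcal M$ consist of the functions $(1+e^{v-l})^{-1}$ with $l\in\mathcal U'$ and $v\in\bigcup_{j<T}\mathcal N_j$.

**Step 5: Rounding.** Replace each function in (6) by a menu entry whose log-odds differ by at most $3T\alpha=\zeta/(2T)$. Both $\log p$ and $\log(1-p)$ are 1-Lipschitz in the log-odds. The resulting schedule thus satisfies $|y_t'-y_t|\le\zeta y_t$. By (5), $\mathrm{Err}(y')\le5\zeta N$ and $\mu(y')\le4N$.

Given $\mathcal S_1,\dots,\mathcal S_T$, locations belong to $\mathcal S_t'$ independently, with probabilities $y_t'(x)$. Hence
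$$\mathbb E\sum_t\Big\|\bar\psi(\mathcal S'_t)-\sum_xy'_t(x)\bar\psi_x\Big\|\le2\sqrt{T\mu(y')}\le4\zeta N,$$
because $N\ge\delta^{-27}\ge T/\zeta^2$. Undoing Step 1 costs at most $\zeta(N+\mu(y'))\le5\zeta N$. The total is at most $14\zeta N\le\delta B$. □

### A.6. Proof of Lemma 6

Work in the surrogate. Divide the requests of $\pi_1$ after the pilot into consecutive groups $\mathcal S_1,\dots,\mathcal S_T$ of $B$ requests, with the last groups possibly shorter or empty. Apply Lemma 5 to their law.

**The reservoir.** A reservoir of type $(k,\Omega)$ is a vector
$$U=\Psi w+\sigma_\lambda\xi\in\mathbb R^k,\qquad\Psi^\top\Psi=\Omega,$$
where $\Psi$ is known. The noise $\xi$ must be standard normal conditionally on $\theta$, the pilot data, the batch coins, and all answers already given to $\pi_1$.

Suppose that $k\ge d+1$ and $\Omega\succeq\phi_x\phi_x^\top$. Choose a $(k-1)\times d$ matrix $\Psi'$ with Gram matrix $\Omega-\phi_x\phi_x^\top$. Stacking $\phi_x^\top$ above $\Psi'$ gives a matrix with the same Gram matrix as $\Psi$, so it equals $O\Psi$ for an orthogonal $O$. The first coordinate of $OU$ is then an exact simulated measurement at $x$. The other coordinates form a reservoir of type $(k-1,\Omega-\phi_x\phi_x^\top)$. This operation requires neither $w$ nor $\sigma_\lambda$.

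Conversely, appending fresh measurements on $\mathcal S'$ increases the type by $(|\mathcal S'|,A_{\mathcal S'})$.

**An ideal simulation.** Suppose first that a reservoir of type $(2B+d,2BaI)$ is provided after the pilot. In round $t$, answer the requests in $\mathcal S_t$ from it, play $p_t$, and append the batch. Give up, playing arbitrarily thereafter, if
$$\sum_{r\le t}\|\psi(\mathcal S_r)-\psi(\mathcal S'_r)\|>B.$$

Until this happens, each round begins with $k\ge B+d$ and $\Omega\succeq BaI$, so all its requests can be answered. Also, at most $m+(N-2m)+B\le N$ locations have been drawn, so no batch has been truncated.

For the analysis only, complete any abandoned simulation with fresh measurements. Conditionally on the batch coins, the completed transcript then has the correct joint law with $\theta$. In particular, it is independent of the coins. Lemma 5 and Markov's inequality bound the probability of giving up by $\delta$.

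**Creating the initial reservoir.** Let $\widehat w$ and $\widehat\sigma^2$ be the least-squares estimate and unbiased residual variance from the pilot. Given $\theta$,
$$\widehat w-w\sim\mathcal N(0,\sigma_\lambda^2I),\qquad\chi:=\widehat\sigma^2/\sigma_\lambda^2\sim\chi^2_{m-d}/(m-d).$$
Policy $\pi_2$ runs the simulation from $\Psi\widehat w+\widehat\sigma\xi$, drawing $\xi$ itself. Conditionally on $\theta$ and the pilot, the divergence of this vector's law from the ideal one has expectation
$$Bad+\frac{2B+d}2\,\mathbb E[\chi-1-\log\chi]\le Bad+\frac{2B+d}{m-d-2}\le\delta^2 .$$
Here we used $\mathbb E\chi=1$, $-\log\chi\le1/\chi-1$, and (1). The actual and ideal experiments are thus within TV $\delta$.

Let $Y'$ be the simulated transcript, or a special symbol if $\pi_2$ gives up. Its joint law with $\lambda$ is within TV $2\delta$ of that of $\pi_1$'s transcript. When $\pi_2$ does not give up, the measured and simulated matrices differ by at most $Ba$ in Frobenius norm. Their values of $g_\lambda$ then differ by at most $\sqrt d\,Ba\le\delta$. Assign the value zero to the special symbol, and recall that $g_\lambda\ge0$. Lemma 10 bounds the loss by $2\omega+\delta$. □

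### A.7. Proof of Theorem 1

Take any policy with budget $N$. Precede it by the pilot, answering its requests in $\mathcal E$ with the stored measurements. This gives a piloted policy and does not decrease $J$.

Passing to the surrogate costs $2\omega$. Lemmas 4 and 6 then produce a menu policy at a further cost of $7\omega$. Choosing among menu policies is a $T$-stage decision problem whose state is the round number and the data. After removing the term with constant expectation $\mathbb E\widetilde G_\lambda(\mathcal E)$, its payoff lies in an interval of length $\Gamma$. Lemma 2 solves it with loss $\delta\le\omega$. Returning to the true model costs $2\omega$, and spending the remaining budget cannot hurt. The total loss is at most $12\omega\le\epsilon$.

Since $T$, $\Gamma$, and $\log|\mathcal M|$ are $\delta^{-O(1)}$, planning uses $\exp(\delta^{-O(1)})$ transitions. Each transition and payoff takes polynomial time by Gaussian conditioning. □

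### A.8. Proof of Lemma 7

Suppress $\lambda$. Before conditioning, $F$ is the restriction of the almost surely entire function
$$F(z)=\sigma_se^{-\sum_iz_i^2/(2\ell_i^2)}\sum_{j\in\mathbb N^P}\gamma_j\prod_i\frac{(z_i/\ell_i)^{j_i}}{\sqrt{j_i!}},\tag{7}$$
where the $\gamma_j$ are independent standard normals. We have $\mathbb E|F(z)|^2=\sigma_s^2\exp(2\sum_i(\operatorname{Im}z_i)^2/\ell_i^2)$. Thus the average $\Xi$ of $|F|$ on the torus $|z_1|=\dots=|z_P|=3$ satisfies $\mathbb E[\Xi^2\mid\lambda]\le C$.

The prior observations have bounded likelihood. Conditioning on them therefore multiplies expectations of nonnegative quantities by at most a constant, so this bound persists. Cauchy's formula also gives
$$|F(x)-F(x')|\le C\,\Xi\,\|x-x'\|_\infty\qquad(x,x'\in[-1,1]^P).\tag{8}$$

Let $\bar q_i$ be the monic factor of $q_i$ containing its roots of modulus at most two. Then $|\bar q_i|\ge1$ on the circle of radius three, and $|\bar q_i|\le3^s$ on $[-1,1]$. If $c_i$ is the leading coefficient of $q_i$, then $1\le|c_i|\prod_r(1+|r|)$, the product being over its roots. For $|r|>2$ and $x\in[-1,1]$, we have $1+|r|\le3|x-r|$. It follows that $|\bar q_i|\le3^s|q_i|$ on $[-1,1]$.

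Put $r_i(z)=z^k\bar q_i(z)$, and take the Hermite interpolant
$$h(x)=\operatorname{Re}\frac1{(2\pi\mathrm i)^P}\oint F(z)\prod_i\frac{1-r_i(x_i)/r_i(z_i)}{z_i-x_i}\,dz,$$
integrating over the torus. It belongs to $\mathcal W_{s+k}$. Each ratio $r_i(x_i)/r_i(z_i)$ has modulus at most $\min\{1,3^{s-k}|q_i(x_i)|\}$. Subtracting Cauchy's formula for $F(x)$ gives
$$|F(x)-h(x)|\le3^{P+s-k}\,\Xi\sum_i|q_i(x_i)|.$$
Take norms, square, and take expectations. □

### A.9. Proof of Lemma 8

We may assume that $s$ is large. By (7), the signal covariance on $\mathcal A$ is $(\sigma_s^\lambda)^2D_\lambda V_\lambda V_\lambda^\top D_\lambda$. Here $D_\lambda$ is diagonal with entries in $[c,1]$, and $V_\lambda$ has entries $\prod_i(x_i/\ell^\lambda_i)^{j_i}/\sqrt{j_i!}$. The $r$th largest eigenvalue $\nu_r(\lambda)$ of this covariance is therefore within constant factors of $\varsigma_r(V_\lambda)^2$, where $\varsigma_r$ denotes the $r$th largest singular value.

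Applying the hypothesis to the columns corresponding to $1,x_i,\dots,x_i^s$ gives
$$\nu_s(\lambda)\ge e^{s^2}/(C^ss!)\ge e^s\qquad\text{for every }\lambda.$$

The affinity $\int\sqrt{p_\lambda p_{\lambda'}}$ cannot decrease under projection, and it multiplies over independent coordinates. For centered univariate normals with variance ratio $v$, it equals $(2\sqrt v/(1+v))^{1/2}$. There are three cases.

*Different length-scales.* Say $\ell_i^\lambda<\ell_i^{\lambda'}$ for all $i$. Then $V_{\lambda'}=V_\lambda\Delta$, where $\Delta$ is diagonal and its entry at $j$ is at most $e^{-c\|j\|_1}$. Counting multi-indices gives $\varsigma_r(\Delta)\le e^{-c(r^{1/P}-1)}$. Horn's inequality for compact operators (Horn, 1950) states that
$$\prod_{r\le s}\varsigma_r(V_\lambda\Delta)\le\prod_{r\le s}\varsigma_r(V_\lambda)\varsigma_r(\Delta).$$
Thus some $r\le s$ satisfies $\nu_r(\lambda')\le Ce^{-cs^{1/P}}\nu_r(\lambda)$. Choose a unit vector in the span of the top $r$ eigenvectors for $\lambda$ that is orthogonal to the top $r-1$ for $\lambda'$. The measurement variance in this direction is at least $\nu_r(\lambda)\ge e^s$ under $\lambda$, and at most $\nu_r(\lambda')+\sigma_{\lambda'}^2$ under $\lambda'$. The ratio is at least $c\,e^{cs^{1/P}}$, which suffices.

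*Equal length-scales and different signal variances.* The signal covariances are proportional. Their top $s$ eigenvectors give independent coordinates whose variance ratios are bounded away from one. The affinity is at most $e^{-cs}$.

*Only the noise variances differ.* The common signal covariance has trace $|\mathcal A|(\sigma_s^\lambda)^2$, so at least $s$ of its eigenvalues are at most $2(\sigma_s^\lambda)^2$. Their eigenvectors again give ratios bounded away from one. □

### A.10. Proof of Lemma 9

Let $g_\lambda^*$ be the maximum of $g_\lambda(A_{\mathcal S})$ over $\mathcal S\subseteq\mathcal X\setminus\mathcal E$ with $|\mathcal S|\le N$. This log-determinant is a monotone submodular set function that vanishes on the empty set. Some set of size $N-2m$ therefore has value at least $(1-2m/N)g^*_\lambda\ge g^*_\lambda-\delta$.

Start with any set of that size. Exchange one location whenever doing so gains more than $a^2$. This takes at most $\Gamma/a^2\le\Gamma m^2$ exchanges. Call the result $\mathcal S_\lambda$.

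An exchange changes the matrix by some $E$ with $\|E\|_F^2\le2a^2$. By Lemma 12, at termination every exchange has directional derivative at most $2a^2$. Pair the locations in which $\mathcal S_\lambda$ and the best set of its size differ. Concavity bounds the gap between their values by $2Na^2\le\delta$. Hence $g_\lambda(A_{\mathcal S_\lambda})\ge g_\lambda^*-2\delta$.

Observe the pilot and the other fixed locations, compute the estimate $\widehat\lambda$, and observe the unobserved members of $\mathcal S_{\widehat\lambda}$. This uses at most $N$ locations. The laws of $(\lambda,\widehat\lambda)$ and $(\lambda,\lambda)$ are within TV $\delta$. By (4) and Lemma 10, this policy satisfies
$$J\ge\mathbb E[\widetilde G_\lambda(\mathcal E)+g^*_\lambda]-3\delta-\omega .$$
On the other hand, (4) and monotonicity bound $J$ for every policy with budget $N$ by $\mathbb E[\widetilde G_\lambda(\mathcal E)+g_\lambda^*]+\delta$. The loss is at most $5\omega\le\epsilon$. □

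### A.11. Proof of Theorem 2

Choose a large constant $C_2$, and then a sufficiently large $C_1$. Let $N_0=\epsilon^{-C_1}$ in case (a). In case (b), let $N_0\ge\epsilon^{-C_1}$ be sufficiently large in terms of ε and $\rho$.

**Budgets below $N_0$.** Partition the cube into cells of side at most $\eta=c(\epsilon/N)^2$. Replace $F_x$ by the value of $F$ at one representative location in its cell. By (8), Lemma 11 applies with $k=N$ and $\tau=CN\eta^2$. In both models, $0\le G_\lambda\le CN$. For small $c$, Lemmas 10 and 11 show that $J$ changes by at most $\epsilon/4$ for every policy.

Unobserved locations in one cell are now interchangeable, leaving $O(\eta^{-P})$ actions. Lemma 2 with tolerance $\epsilon/2$ gives an ε-Bayes-optimal policy in time $(N/\epsilon)^{CN}|\mathcal X|^{O(1)}$. This is within the claimed bound.

**Setup for $N\ge N_0$.** Put
$$k_1=\lceil\log^{P+1}N\rceil,\qquad L=\log\log N+\log(1/\epsilon),\qquad s=\lceil(C_2L)^P\rceil .$$
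Let $\delta_1$ be the value of $\delta$ for $d_1=k_1^P$. Then $\log(1/\delta_1)\le CL\le s$. For large $C_1$, we have $N\ge\delta_1^{-27}$ and $s<k_1$.

Lemma 7 with constant polynomials bounds the approximation error of $\mathcal W_{k_1}$ by $CN9^{-k_1}$. This subspace is therefore $(d_1,\epsilon)$-accurate. Compute its pilot $\mathcal E$, without yet observing it. Its size $m$ is at least $2s$.

**Case (a).** For each coordinate, test whether $\mathcal E$ satisfies the hypothesis of Lemma 8. This is a semidefiniteness test on an $(s+1)\times(s+1)$ matrix.

If some coordinate passes, use maximum likelihood with the densities of Lemma 8. Its error probability under $\lambda$ is at most the sum of the affinities with the other parameters. Conditioning on the prior observations costs a constant factor, as in Appendix A.8. The error is thus at most $Ce^{-cC_2L}\le\delta_1$, and Lemma 9 applies.

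Otherwise, every coordinate has a unit polynomial $q_i$ of degree at most $s$ with $\sum_{x\in\mathcal E}q_i(x_i)^2<e^{s^2}$. These polynomials lie in $\mathcal W_{k_1}$, so (3) bounds their squared $\|\cdot\|_{(N)}$-norms by $2\delta_1^{-4}e^{s^2}$. Lemma 7 with $k=2s^2$ now bounds the approximation error of $\mathcal W_{3s^2}$ by
$$C\,9^{s-2s^2}\delta_1^{-4}e^{s^2}\le Ce^{4s-s^2}.$$

Let $\delta_2$ correspond to $d_2=(3s^2)^P$. Since $\log(1/\delta_2)\le Cs$ and $s$ is large, this subspace is $(d_2,\epsilon)$-accurate. Also, $N\ge\delta_2^{-27}$, because $d_2$ is polylogarithmic in $N$ and $N\ge\epsilon^{-C_1}$. Discard $\mathcal E$ and apply Theorem 1 to this subspace. Its exponential factor is
$$\exp\big((L/\epsilon)^{C}\big)\le\exp\big((\log\log N)^{C'}+\epsilon^{-C'}\big)\le N\exp(\epsilon^{-C'}),$$
which proves case (a).

**Case (b).** Let $k=\lfloor N^{\rho/2}\rfloor$. On each coordinate axis, take the points with coordinate $1/k,2/k,\dots,1$. For each point, choose a location within distance $2N^{-\rho}$. For large $N$, these $Pk\le m$ locations are distinct. By (8) and Pinsker's inequality, their measurements are within TV $CN^{-\rho/2}$ of measurements at the axis points, given any $\lambda$.

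A unit polynomial $q$ of degree at most $s$ has $\max_{[0,1]}|q|\ge(4e)^{-s}$, by Lagrange interpolation at $s+1$ equally spaced points. Markov's polynomial inequality gives $\max|q'|\le2s^2\max|q|$ on $[0,1]$. Hence $|q|$ is at least half its maximum on an interval of length $1/(4s^2)$, and
$$\sum_{j=1}^kq(j/k)^2\ge\frac14\Big(\frac k{4s^2}-1\Big)(4e)^{-2s}\ge e^{s^2}.$$
The last inequality holds for $N\ge N_0$, since $s^2=o(\log N)$ for fixed ε.

Two distinct parameters induce distinct one-dimensional models on some axis, and one-dimensional parameters are always comparable. Apply Lemma 8 on that axis. Maximum likelihood using the axis densities then errs with probability at most $C(e^{-cs}+N^{-\rho/2})\le\delta_1$. Lemma 9 completes the proof. □

## B. Proofs of Auxiliary Results

**Lemma 10.** *Let $0\le u(\lambda,Y)\le\bar u$. Changing the law of $(\lambda,Y)$ by at most $t\in(0,1]$ in TV changes $\mathbb Eu-\mathbb H[\lambda\mid Y]$ by at most $t\big(\bar u+\log(6|\Lambda|/t)\big)$.*

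*Proof.* Let $p(\lambda\mid y)$ be the first posterior, and put $q=(p+t/|\Lambda|)/(1+t)$. Then $0\le-\log q\le\log(2|\Lambda|/t)$ and $-\log q\le-\log p+t$. With primes denoting the second law,
$$\mathbb H'[\lambda\mid Y]\le\mathbb E'[-\log q]\le\mathbb H[\lambda\mid Y]+t+t\log(2|\Lambda|/t).$$
The reverse bound follows by symmetry. The expectation of $u$ changes by at most $t\bar u$. □

**Lemma 11.** *Let $\widetilde F$ be the image of $F$ under a linear map of rank at most $d$. Suppose that, for every $\lambda$,*
$$\mathbb E\Big[\max_{|\mathcal D|\le k}\sum_{x\in\mathcal D}(F_x-\widetilde F_x)^2\,\Big|\,\lambda\Big]\le\tau\sigma_\lambda^2.$$
*For a policy with at most $k$ observations, the two laws of $(\lambda,Y)$ are within TV $\sqrt\tau/2$. For $|\mathcal D|\le k$,*
$$|G_\lambda(\mathcal D)-\widetilde G_\lambda(\mathcal D)|\le\tfrac12\big(\sqrt{\min\{d,k\}\tau}+\tau\big).$$

*Proof.* Given $\lambda$ and $F$, an observation at $x$ contributes $(F_x-\widetilde F_x)^2/(2\sigma_\lambda^2)$ to the divergence. The chain rule and Pinsker's inequality give the first claim.

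For the second, write the centered vectors $F_{\mathcal D}/\sigma_\lambda$ and $\widetilde F_{\mathcal D}/\sigma_\lambda$ as $H\xi$ and $\widetilde H\xi$, with the same standard normal $\xi$. Then $\|H-\widetilde H\|_F^2\le\tau$. Mirsky's inequality (Mirsky, 1960) states that
$$\sum_j\big(\varsigma_j(H)-\varsigma_j(\widetilde H)\big)^2\le\|H-\widetilde H\|_F^2.$$
Each log-determinant is the sum of $\frac12\log(1+\varsigma^2)$ over the singular values. This function is $\frac12$-Lipschitz and is at most $\varsigma^2/2$. Use the first property and Cauchy–Schwarz for $j\le\min\{d,k\}$. Use the second for the other indices, where $\varsigma_j(\widetilde H)=0$. □

**Lemma 12.** *For $\mathcal S\subseteq\mathcal X\setminus\mathcal E$, we have $\widetilde G_\lambda(\mathcal E\cup\mathcal S)=\widetilde G_\lambda(\mathcal E)+g_\lambda(A_{\mathcal S})$. On positive semidefinite matrices, $g_\lambda$ is nonnegative, concave, and $\sqrt d$-Lipschitz in Frobenius norm, with $g_\lambda(0)=0$. Its second derivative in direction $E$ is at least $-\|E\|_F^2/2$. If $|\mathcal S|\le N$, then $g_\lambda(A_{\mathcal S})\le\Gamma-\log|\Lambda|$.*

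*Proof.* Let $\Sigma=\operatorname{Cov}(w\mid\lambda)$ and $R=(\Sigma+\sigma_\lambda^2I)^{-1}\Sigma$, so that $0\preceq R\preceq I$. Factoring $\det(I+\sigma_\lambda^{-2}\Sigma(I+A))$ gives the decomposition with
$$g_\lambda(A)=\tfrac12\log\det(I+R^{1/2}AR^{1/2}).$$
The gradient is $Q/2$, where $Q=R^{1/2}(I+R^{1/2}AR^{1/2})^{-1}R^{1/2}$ satisfies $0\preceq Q\preceq I$. The second derivative is $-\operatorname{tr}(QEQE)/2$. Finally,
$$g_\lambda(A)\le\tfrac d2\log(1+\operatorname{tr}A/d),$$
and $\operatorname{tr}A_{\mathcal S}\le Na=4dN/m$. □
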